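# A mixed-integer formulation for entire ReLU networks, with matching NP-hardness under widening and side constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson, Huchette, Ma, Tjandraatmadja and Vielma gave an ideal formulation for one ReLU neuron and asked how a whole network should be formulated. We give a formulation for ReLU networks of any depth with bounded inputs. It uses only the variables of the big-M formulation, and its inequalities are separated in time linear in the size of the network, per neuron.

We then determine its strength exactly. A *widening* replaces each node by copies, and each weight by that weight times a doubly stochastic matrix. The LP relaxation is precisely the convex hull of the averaged executions of widenings. Moreover, every integrality gap of the formulation is an NP-hardness gap for widenings with added linear equations on the inputs. Thus, on any family of networks closed under widening, with polyhedral input constraints allowed, no polynomial-time method has a better worst-case guarantee unless P = NP. With max pooling, the corresponding bound is computable in polynomial time at fixed depth and is #P-hard in general.

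## 1. The Problem

Verification, control and design with a trained network all lead to the problem

$$\max\{\mathrm{NN}(x):x\in\Omega\}.$$

A mixed-integer programming (MIP) solver depends on the quality of its linear programming (LP) relaxation. For one ReLU neuron over a box, Anderson et al. [1] found the best possible relaxation and separated it in linear time. Their talk ends by asking for the best way to formulate an entire network.

The convex hull is not a usable answer, since optimizing over it is NP-hard. Combining ideal formulations of single neurons is tractable, but each neuron then treats its predecessors as free variables in a box.

We therefore look for a tractable formulation whose remaining gap is forced by computational hardness. We ask that whenever it has a gap on some network, *that same gap* be NP-hard to resolve on networks with the same depth, biases, signs and total incoming weights. This paper gives such a formulation, for problems in which $\Omega$ may be any polytope.

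## 2. The Solution

### 2.1 A sample of earlier work

- **Single neurons.** Salman et al. [2] identified a barrier for relaxations of univariate activations. The formulation of [1] and its projection [3] pass that barrier.
- **Several neurons.** Cuts have been derived from small groups of neurons [4] and from general MIP solvers [5]. Even exact hulls of a bounded number of consecutive layers can leave unbounded error [6]. A recent tutorial [7] notes the lack of a practical counterpart to the subtour formulation of the traveling salesman problem.
- **Composite functions.** The closest relative of our construction is the work of He and Tawarmalani [8]. They relax a supermodular outer function using several estimators of each inner function. We also use multiplication by an indicator [9] and the additivity of quantiles in comonotone sums [10].
- **Gaps and hardness.** Exact verification is NP-complete [11]. For constraint satisfaction, Raghavendra [12] turned semidefinite gaps into hardness under the Unique Games Conjecture. Ghosh and Tulsiani [13] turned basic LP gaps into gaps for all small LPs. Our reduction uses the link between two-prover games and nonlinear programs [14], and imposes consistency by linear equations as in [15].
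- **Covers.** Theorem 2 is analogous to the description of the LP decoding polytope by graph covers [16].

### 2.2 Contributions and outline

1. **A formulation for the whole network** (Section 3). It extends the inequalities of [1] through all layers and keeps fast separation.
2. **Its exact strength** (Section 4). The relaxation is the averaged integer hull of a widening. With linear side constraints, each of its gaps is NP-hard to improve. The formulation of [1] has this property at depth one, but not at depth two.
3. **Guarantees without widening** (Section 5), for binary inputs, input-convex networks and forests.
4. **Maxima of affine functions** (Section 6). The characterization extends when the pieces are wired independently, but the bound becomes #P-hard at unbounded depth.

Optimality here is a worst-case statement. On a particular network other cuts can still help. We report no computational experiments.

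## 3. MIP Formulations for Entire Networks

### 3.1 Networks

A network $\mathcal N$ is an acyclic digraph with nodes $V$ and arcs $E$. Parallel arcs are allowed, and all data are rational. Each *input* $u\in I\subseteq V$ has an interval $[L_u,U_u]$. Every other node $v$ is a *neuron*, with pre-activation

$$a_v(x)=b_v+\sum_{e=uv}w_ex_u,\qquad w_e\ne0.$$

Write $s_+=\max\{0,s\}$. An *execution* is a vector $x\in\mathbb R^V$ with $L\le x_I\le U$ and $x_v=a_v(x)_+$ for all neurons. We write $\mathcal N(\xi)$ for the execution with inputs $\xi$. The *depth* is the largest number of neurons on a directed path.

An *instance* $(\mathcal N,c,\Omega)$ also has an objective $c\in\mathbb Q^V$, which includes any linear output layer, and a nonempty polytope $\Omega\subseteq[L,U]$. Its value is

$$\mathrm{OPT}=\max_{\xi\in\Omega}c\cdot\mathcal N(\xi).$$

### 3.2 What is lost neuron by neuron?

Given bounds on the predecessors of $v$, the ideal formulation of [1] consists of these bounds, $x_v\ge a_v(x)_+$, $z_v\in\{0,1\}$, and

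$$x_v\le b_vz_v+\sum_{w_e>0}w_e\lambda_u(z_v)+\sum_{w_e<0}w_e\big(x_u-\lambda_u(1-z_v)\big).\tag{1}$$

Here $\lambda_u(t)=\min\{U_ut,\ x_u-L_u(1-t)\}$. Such sums always range over the arcs $e=uv$ entering $v$.

**Example.** Let $n\ge3$, $x\in[0,1]^n$, $h=(\sum_i x_i-1)_+$ and $y=(h-n+2)_+$. The maximum of $y-x_n$ is $0$. Even with the exact bounds $0\le h\le n-1$, the relaxation of (1) allows

$$x=(1,\dots,1,0),\qquad h=n-2,\qquad y=\frac{n-2}{n-1}.$$

The error is almost the whole range of $y$.

### 3.3 The formulation

A *form* is an affine function $\varphi(x,t)$. Its *slope* is the coefficient of $t$. In topological order, we define finite families $\Phi_u$ and $\Psi_v$ of forms that will overestimate $tx_u$ and $ta_v(x)$.

For an input, let

$$\Phi_u=\{U_ut,\ \ x_u-L_u(1-t)\}.$$

For a neuron, let $\Psi_v$ consist of all forms

$$b_vt+\sum_{w_e>0}w_e\varphi_e(x,t)+\sum_{w_e<0}w_e\big(x_u-\varphi_e(x,1-t)\big),$$

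with one $\varphi_e\in\Phi_u$ chosen for each arc $e=uv$. Then let

$$\Phi_v=\{x_v\}\cup\{\psi\in\Psi_v:\psi\text{ has positive slope}\}.$$

Let $Q(\mathcal N)$ be the polytope of all $(x,z)$ with $L\le x_I\le U$ such that every neuron satisfies

$$x_v\ge0,\qquad x_v\ge a_v(x),\qquad 0\le z_v\le1,\tag{2a}$$

$$x_v\le\psi(x,z_v)\qquad\text{for all }\psi\in\Psi_v.\tag{2b}$$

Let $R(\mathcal N)$ be its projection onto $x$, and put

$$\mathrm{LP}=\max\{c\cdot x:x\in R(\mathcal N),\ x_I\in\Omega\}.$$

**Theorem 1.**

(a) With $z$ binary, (2) is a MIP formulation of the set of executions.

(b) The system (2) implies (1) with interval-arithmetic bounds. At depth one the two formulations coincide.

(c) One can find a violated inequality of (2), or show that none exists, with $O(|V|+|E|)$ arithmetic operations per neuron. The value LP is computable in polynomial time at any depth.

In the example, $(n-2)t+x_n\in\Phi_h$. So (2b) contains $y\le x_n$ and closes the gap.

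### 3.4 Why does it work?

**Step 1: Check the overestimates.** For an execution $x$ and $t\in[0,1]$, we claim that $tx_u\le\varphi(x,t)$ for $\varphi\in\Phi_u$, and $ta_v(x)\le\psi(x,t)$ for $\psi\in\Psi_v$.

This is immediate for inputs. It passes to $\Psi_v$ because $tx_u=x_u-(1-t)x_u$. In $\Phi_v$, the form $x_v$ is valid because $x_v\ge0$. A form $\psi$ of positive slope is valid when $a_v(x)\ge0$, since then $x_v=a_v(x)$. When $a_v(x)<0$, we have

$$\psi(x,t)\ge\psi(x,0)\ge0=tx_v.$$

Taking $t=z_v$ to be the activation indicator shows that every execution satisfies (2).

**Step 2: Collapse the families.** Fix $x$, and put $\Lambda_u(t)=\min_{\Phi_u}\varphi(x,t)$ and $B_v(t)=\min_{\Psi_v}\psi(x,t)$. These functions are concave and piecewise linear, and

$$B_v(t)=b_vt+\sum_{w_e>0}w_e\Lambda_u(t)+\sum_{w_e<0}w_e\big(x_u-\Lambda_u(1-t)\big).\tag{3}$$

Constraint (2b) says that $x_v\le B_v(z_v)$. Suppose it holds. Then the forms of positive slope are at least $x_v$ to the right of $z_v$, and the other forms are at least $x_v$ to its left. Hence

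$$\Lambda_v(t)=\begin{cases}\min\{x_v,B_v(t)\},&t\le z_v,\\ x_v,&t\ge z_v.\end{cases}\tag{4}$$

On $Q(\mathcal N)$, induction using (3) and (4) gives

$$\Lambda_u(0)=B_v(0)=0,\qquad\Lambda_u(1)=x_u,\qquad B_v(1)=a_v(x).\tag{5}$$

For binary $z_v$, we get $a_v(x)_+\le x_v\le z_va_v(x)$, so $x_v=a_v(x)_+$. This proves (a).

**Step 3: Separate.** Check the input bounds and (2a), then visit the neurons in topological order, stopping at the first violation. On reaching $v$, formula (4) holds at all earlier neurons.

To compute $B_v(z_v)$ from (3) and (4), we need each earlier function at only two arguments, $z_v$ and $1-z_v$. One forward pass computes these values and records the minimizing choices. The recorded choices are admissible: if $t\le z_u$ and $B_u(t)<x_u$, then a minimizing form has $\psi(x,t)<x_u\le\psi(x,z_u)$, so its slope is positive.

Each chosen form is a linear combination of earlier chosen forms and explicit affine terms. One backward pass therefore gives the coefficients of a most violated inequality for $v$.

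All coefficients are signed sums, over paths, of products of the data, and have polynomial encoding length. The equivalence of separation and optimization [17] now proves (c).

**Step 4: Differentiate.** Fix $(x,z)\in Q(\mathcal N)$. Put $q_u=\Lambda_u'$ and $\beta_v=B_v'$, ignoring the finitely many breakpoints. Let $\sigma_e(t)=t$ if $w_e>0$, and $\sigma_e(t)=1-t$ otherwise. For inputs, $q_u$ takes values in $\{L_u,U_u\}$. By (3) and (5),

$$\beta_v(t)=b_v+\sum_{e=uv}w_e\,q_u(\sigma_e(t)),\qquad\int_0^1q_u=x_u.\tag{6}$$

The set $J_v=\{t\in[0,1]:B_v(t)\ge x_v\}$ is an interval containing $z_v$. Since $B_v(0),B_v(1)\le x_v$, the function $B_v$ equals $x_v$ at both ends of $J_v$. Thus $\int_{J_v}\beta_v=0$. By concavity, $\beta_v$ is positive to the left of $J_v$ and negative to its right.

Let $\tilde\beta_v$ be obtained from $\beta_v$ by replacing it on $J_v$ with its average there, which is zero. Then (4) gives

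$$q_v=(\tilde\beta_v)_+.\tag{7}$$

So the functions $q_u$ obey the network's own equations, up to reflection and averaging.

In particular, by induction, $q_u$ lies between the interval-arithmetic bounds of $u$. With (5), this gives $\Lambda_u\le\lambda_u$, with equality at inputs. This proves (b). ∎

**Remark.** If better bounds on a neuron are known, impose them and add the two corresponding forms to its family $\Phi_u$. Steps 1–3 go through with two more terms in the minimum (4). The result implies (1) with those bounds. Below we use (2) without this addition.

## 4. Can Any Efficient Method Do Better?

### 4.1 Widenings

An *$N$-fold widening* $\mathcal W$ of $\mathcal N$ has $N$ copies of every node, and a rational doubly stochastic matrix $P_e$ for every arc. Copies of an input keep its interval. The vector $y_v\in\mathbb R^N$ of copies of a neuron is

$$y_v=\Big(b_v\mathbf 1+\sum_{e=uv}w_eP_ey_u\Big)_+.$$

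Let $\pi$ average each variable over its copies. The objective $c$ becomes $c\circ\pi$.

Widening preserves depth, biases, signs, the $\ell_1$ norm of each neuron's incoming weights, and $\|c\|_1$. When all copies of each input agree, $\mathcal W$ computes the same values as $\mathcal N$.

For example, take a stride-one convolutional network with circular padding and one input interval per channel. It is a widening of a network on its channels, with one positive and one negative arc for each kernel that has entries of both signs.

**Theorem 2.**

(a) $\pi(Q(\mathcal W))=Q(\mathcal N)$ for every widening $\mathcal W$.

(b) Every rational point of $Q(\mathcal N)$ is the average of a solution of (2), with binary activation variables, for some widening.

(c) There is a single widening whose integer hull is mapped by $\pi$ onto $Q(\mathcal N)$.

Thus (2) implies every linear inequality that stays valid under widening.

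**Theorem 3.** Fix an instance $(\mathcal N,c,\Omega)$ and $0<\varepsilon<\mathrm{LP}-\mathrm{OPT}$. Consider the instances $(\mathcal W,c\circ\pi,\Omega')$ in which $\mathcal W$ is a widening of $\mathcal N$ and $\Omega'$ is given by:

- the input box and the condition $\pi(y)_I\in\Omega$;
- equations $y_i=y_j$ or $y_i+y_j=y_k+y_l$, each among copies of one input.

All these instances have $\mathrm{LP}'=\mathrm{LP}$ and $\mathrm{OPT}\le\mathrm{OPT}'\le\mathrm{LP}$. It is NP-hard to distinguish

$$\mathrm{OPT}'=\mathrm{LP}\qquad\text{from}\qquad\mathrm{OPT}'\le\mathrm{OPT}+\varepsilon.$$

If $\Omega$ is the whole box, the same hardness holds over a box, with the equations replaced by additional first-layer neurons that have negative objective coefficients.

**Corollary 4.** Assume P ≠ NP. Let $\mathcal C$ be any family of pairs $(\mathcal N,c)$ closed under widening, and allow arbitrary polytopes $\Omega$.

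(a) *Bounds.* Suppose a polynomial-time algorithm always returns an upper bound on OPT, and returns at most $r$ whenever $\mathrm{OPT}\le s$. Then $\mathrm{LP}\le r$ whenever $\mathrm{OPT}<s$.

(b) *Solutions.* Let
$$\Gamma=\sup\{c\cdot x-c\cdot\mathcal N(x_I):(\mathcal N,c)\in\mathcal C,\ x\in R(\mathcal N)\}.$$
The inputs of an optimal LP solution are feasible and within $\Gamma$ of optimal. No polynomial-time algorithm guarantees a fixed additive error smaller than $\Gamma$.

The competing algorithm is unrestricted. It may use bound tightening, multi-neuron cuts, semidefinite programming or polynomially many branchings.

### 4.2 Proof of Theorem 2

**Step 1: Average the inequalities.** We claim that each form $\varphi$ in $\Phi_u$ or $\Psi_u$ has counterparts $\varphi_1,\dots,\varphi_N$ at the copies of $u$, all with the slope of $\varphi$, such that

$$\frac1N\sum_i\varphi_i(y,t)=\varphi(\pi(y),t).$$

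This is clear for the input forms and for the form $x_v$. For $\psi\in\Psi_v$, use the counterparts of $\varphi_e$ on all copies of $e$. The row sums of $P_e$ preserve the slope, and the column sums give the identity.

Because the slopes agree, averaging the inequalities $y_{v,i}\le\psi_i(y,z_{v,i})$ gives (2b) for the averaged point. The other constraints average directly. Hence $\pi(Q(\mathcal W))\subseteq Q(\mathcal N)$.

Conversely, take a point of $Q(\mathcal N)$ and give each copy the value of its original. By induction using (3) and (4), each copy has the same functions $B$ and $\Lambda$ as its original. So this *duplicated* point is feasible, proving (a).

**Step 2: Turn a fractional point into an execution.** Let $(x,z)\in Q(\mathcal N)$ be rational. Choose $N$ so that all breakpoints, all $z_v$ and all endpoints of the $J_v$ are multiples of $1/N$. Identify $[N]$ with the $N$ equal cells of $[0,1]$, and let $f_u(i)$ be the value of $q_u$ on cell $i$.

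For $e=uv$, let $(P_ey)(i)=y(\sigma_e(i))$ if cell $i$ is outside $J_v$. If it is inside, let $(P_ey)(i)$ be the average of $y(\sigma_e(j))$ over the cells $j$ of $J_v$. This matrix is doubly stochastic.

By (6), the pre-activations at $f$ are the values of $\tilde\beta_v$. By (7), $f$ is an execution, and its average is $x$. Activate the copies of $v$ to the left of $z_v$. This is allowed because $\tilde\beta_v$ is nonnegative there and nonpositive elsewhere. The activation variables average to $z_v$, proving (b).

**Step 3: Combine the vertices.** Apply Step 2 to every vertex of $Q(\mathcal N)$, and for each arc take the Kronecker product of the resulting matrices. A solution for one factor extends to the product by ignoring the other indices. Together with (a), this proves (c). ∎

### 4.3 Proof of Theorem 3

Duplicated points satisfy all equations of the stated kinds. So Theorem 2(a) gives $\mathrm{LP}'=\mathrm{LP}$ and $\mathrm{OPT}\le\mathrm{OPT}'\le\mathrm{LP}$. For hardness we use the following consequence of the PCP and parallel repetition theorems [18].

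> **Label Cover.** For every $\delta>0$ there is a finite set $\Sigma$ for which the following is NP-hard. The input is a bipartite graph without isolated vertices, with a map $p_{\alpha\gamma}:\Sigma\to\Sigma$ on each edge from a left vertex $\alpha$ to a right vertex $\gamma$. A labeling $\ell$ satisfies the edge if $p_{\alpha\gamma}(\ell_\alpha)=\ell_\gamma$. One must distinguish the case that some labeling satisfies all edges from the case that every labeling satisfies at most a $\delta$ fraction.

**Step 1: Build the network.** Let $x$ be a rational optimal LP solution. Theorem 2(b) gives an $N$-fold widening with an execution $f$ of average $x$. By Birkhoff's theorem, its matrices can be written as

$$(P_ey)(i)=\sum_\tau\rho_{e,\tau}\,y(\tau(i)),$$

where $\rho_e$ is a rational probability distribution on permutations of $[N]$.

Fix an integer $T$ and a Label Cover instance. Give each left vertex one *block*, and each right vertex $\gamma$ exactly $T\deg(\gamma)$ blocks. Left vertices own at most a $1/T$ fraction of the blocks.

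The copies of each node of $\mathcal N$ are indexed by pairs $(j,h)$, where $j$ is a block and $h:\Sigma\to[N]$ is a map. Define the doubly stochastic matrices

$$(P'_ey)(j,h)=\sum_\tau\rho_{e,\tau}\,y(j,\tau\circ h).$$

**Step 2: Add the equations.** For each input $u$, require that blocks with the same owner $o$ carry the same values. Call these values $Y_o(h)$. Require also:

1. $Y_o(h)+Y_o(h')=Y_o(\hat h)+Y_o(\hat h')$ whenever $\hat h,\hat h'$ arise from $h,h'$ by exchanging their values at one label;
2. $Y_\gamma(h)=Y_\alpha(h\circ p_{\alpha\gamma})$ for every edge and every $h$;
3. $Y_o(h)=Y_{o'}(h)$ for all $o,o'$ and every constant map $h$.

Since $N$, $T$ and $\Sigma$ are constants, the construction takes polynomial time.

**Step 3: Completeness.** Suppose $\ell$ satisfies all edges. For every node $u$ and every block $j$ with owner $o$, set

$$y_u(j,h)=f_u(h(\ell_o)).$$

All the equations hold. Also $(P'_ey_u)(j,h)=(P_ef_u)(h(\ell_o))$, so $y$ is an execution. Its average is $x$. Hence $\mathrm{OPT}'=\mathrm{LP}$.

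**Step 4: Soundness at the inputs.** Suppose every labeling satisfies at most a $\delta$ fraction of the edges, and let $y$ be a feasible execution. Fix an input $u$ with $\Delta=U_u-L_u>0$.

By equation 1, the effect of changing $h$ at one label does not depend on the other values of $h$. So there is a unique expansion

$$Y_o(h)=m_o+\sum_{k\in\Sigma}g_{o,k}(h(k)),$$

in which each $g_{o,k}:[N]\to\mathbb R$ has mean zero. The number $m_o$ is the mean of $Y_o$ over all maps, and also its mean over constant maps. By equation 3, $m_o=\pi(y)_u$ for every $o$.

Put $\mu_o(k)=(\max g_{o,k}-\min g_{o,k})/\Delta$. The values of $Y_o$ lie in an interval of length $\Delta$, so $\sum_k\mu_o(k)\le1$. Equation 2 and uniqueness of the expansion give

$$g_{\gamma,k}=\sum_{k':\,p_{\alpha\gamma}(k')=k}g_{\alpha,k'},\qquad\text{and so}\qquad\mu_\gamma(k)\le\sum_{k':\,p_{\alpha\gamma}(k')=k}\mu_\alpha(k').$$

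Label the vertices independently, giving $o$ the label $k$ with probability at least $\mu_o(k)$. The edge $\alpha\gamma$ is then satisfied with probability at least $\sum_k\mu_\gamma(k)^2$. The average of this sum over the edges is therefore at most $\delta$.

For uniform $h$, the terms of the expansion are independent, so $\operatorname{Var}Y_\gamma\le\Delta^2\sum_k\mu_\gamma(k)^2$. Right vertices own blocks in proportion to their degrees. By Cauchy–Schwarz,

$$\operatorname*{avg}_{j,h}\big|y_u(j,h)-\pi(y)_u\big|\le\Delta\big(\sqrt\delta+1/T\big).\tag{8}$$

This also holds when $\Delta=0$.

**Step 5: Propagate.** Let $x^*=\mathcal N(\pi(y)_I)$. Its inputs lie in $\Omega$, so $c\cdot x^*\le\mathrm{OPT}$. Let $D_u$ be the average of $|y_u(j,h)-x_u^*|$.

The ReLU is 1-Lipschitz, and doubly stochastic matrices fix constants and do not increase $\ell_1$ norms. Hence $D_v\le\sum_{e=uv}|w_e|D_u$. With (8), this gives

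$$c\cdot\pi(y)\le\mathrm{OPT}+C\big(\sqrt\delta+1/T\big),$$

where $C$ depends only on $\mathcal N$ and $c$. Choose $\delta$ and $T$ to make the last term at most $\varepsilon$.

**Step 6: Return to a box.** Suppose $\Omega$ is the box, and write the equations as $Ay_I=0$. By Hoffman's error bound [19], every point of the box is within $\kappa\|Ay_I\|_1$ of $\Omega'$, where $\kappa$ can be taken to be $2^{\mathrm{poly}}$ in the size of the system.

The objective is Lipschitz in the inputs. So, for some $K$ of polynomial encoding length, dropping the equations and subtracting $K\|Ay_I\|_1$ leaves the optimum unchanged. Each absolute value is a sum of two ReLU neurons.

The LP value is also unchanged. The new neurons are nonnegative, and at a duplicated point they may be set to zero, with $z=0$. ∎

**Proof of Corollary 4.** For (a), suppose an instance has $\mathrm{OPT}<s$ and $\mathrm{LP}>r$. The algorithm's guarantee gives $\mathrm{OPT}\le r$. For small $\varepsilon$, comparing its output with $r$ distinguishes the two cases of Theorem 3.

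For (b), an optimal LP solution satisfies $c\cdot\mathcal N(x_I)\ge\mathrm{LP}-\Gamma\ge\mathrm{OPT}-\Gamma$. Given $0\le\Gamma'<\Gamma$, choose a pair in $\mathcal C$ and a rational $x\in R(\mathcal N)$ with $c\cdot x-c\cdot\mathcal N(x_I)>\Gamma'$. Apply Theorem 3 with $\Omega=\{x_I\}$ and small $\varepsilon$. An algorithm with error $\Gamma'$ would distinguish its two cases. ∎

At depth one, these results apply to the formulation of [1] itself. At depth two they fail for it. In the example of Section 3.2, its bound is at least $(n-2)/(n-1)$, whereas no widening has a value above $0$.

## 5. How Sharp Is It on a Given Network?

The next statements concern the network itself. Part (b) is an instance of the mechanism behind roof duality [20]. Its last assertion recovers the known envelope of a convex supermodular function [21].

**Proposition 5.**

(a) If $x\in R(\mathcal N)$ has every input at a bound, then $x$ is an execution. So with binary inputs, $z$ need not be declared integer.

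(b) Suppose $\Omega$ is the box, all arcs between neurons have positive weight, and $c_v\ge0$ for all neurons. Then some optimal LP solution has every input at a bound or at its midpoint. Some optimal execution agrees with this solution on the inputs that are at bounds. If all weights are positive, then $\mathrm{LP}=\mathrm{OPT}$.

(c) Suppose the underlying undirected graph is a forest, the depth is $d$, and the input intervals have length at most $1$. Suppose every neuron has $\sum|w_e|\le1$ and $\sum w_e^2\le\eta^2$. Then every $x\in R(\mathcal N)$ is within $d\eta/2$, in $\ell_\infty$, of the convex hull of the executions.

*Proof.* (a) The functions $q_u$ are constant at the inputs. By (6), (7) and induction, $q_v$ is the constant $a_v(x)_+$.

(b) Take the 2-fold widening in which positive arcs preserve the two copies and negative arcs swap them. Let $F(\xi,\xi')$ be its averaged objective, on pairs of vertices of the box. Theorem 2(a) gives $\max F\le\mathrm{LP}$.

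Conversely, let $x\in R(\mathcal N)$, and let $X_v(t)$ be the first copy of $v$ at the inputs $(q_I(t),q_I(1-t))$. The second copy is $X_v(1-t)$. Since $q_v\le(\beta_v)_+$, induction gives $q_v\le X_v$. Hence

$$c\cdot x\le\int_0^1F\big(q_I(t),q_I(1-t)\big)\,dt\le\max F.$$

A maximizer $p=(\xi,\xi')$ thus gives an optimal LP solution with inputs $(\xi+\xi')/2$. If all weights are positive, the two copies are disjoint and $\max F=\mathrm{OPT}$.

Order pairs by increasing $\xi$ and decreasing $\xi'$. First copies of neurons are nondecreasing in this order, and second copies are nonincreasing. All are supermodular, by induction, because the positive part of a monotone supermodular function is supermodular. So $F$ is supermodular, and taking the meet or join with a maximizer never decreases it.

The swap $\bar p=(\xi',\xi)$ is a maximizer, and hence so are $p^+=p\vee\bar p$ and $p^-=p\wedge\bar p$. The true objective is convex, so it has an optimal vertex $\omega$. Then

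$$\big((\omega,\omega)\wedge p^+\big)\vee p^-=(\omega',\omega'),$$

where $\omega'$ equals $\xi$ wherever $\xi=\xi'$, and equals $\omega$ elsewhere. Therefore $\omega'$ is optimal.

(c) For each arc $e=uv$, couple two uniform variables $t_u,t_v\in[0,1]$ as follows. If $t_v\notin J_v$, let $t_u=\sigma_e(t_v)$. Otherwise let $t_u$ be uniform on $\sigma_e(J_v)$. On a forest, these couplings can be realized together by sampling outward from a root of each tree. The neighbors of $v$ are then independent given $t_v$.

Each $q_u$ has range of length at most $1$. So, given $t_v$, the sum $b_v+\sum w_eq_u(t_u)$ has mean $\tilde\beta_v(t_v)$ and standard deviation at most $\eta/2$.

Let $X$ be the execution with inputs $q_u(t_u)$. By (7),

$$\mathbb E|X_v-q_v(t_v)|\le\sum_{e=uv}|w_e|\,\mathbb E|X_u-q_u(t_u)|+\eta/2.$$

Induction gives $\|\mathbb EX-x\|_\infty\le d\eta/2$. ∎

## 6. Maxima of Several Affine Functions

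Now let each neuron compute $x_v=\max_ka_v^k(x)$. Each piece has its own arcs, so a widening may wire different pieces differently. This covers ReLU neurons and max pooling. When pieces read the same nodes, the formulation below does not exploit that sharing, unlike the single-neuron formulation of [1].

Keep $\Lambda_u$ at the inputs, define $B_v^k$ from piece $k$ by (3), and put

$$M_v(t)=\max\Big\{\sum_kB_v^k(t_k):t_k\ge0,\ \sum_kt_k=t\Big\},$$

$$\Lambda_v(t)=\min\Big\{M_v(t),\ \min_k\big[x_v-a_v^k(x)+B_v^k(t)\big]\Big\}.\tag{9}$$

With $z_v$ in the unit simplex, impose the input bounds and

$$\max_ka_v^k(x)\le x_v\le\sum_kB_v^k(z_v^k).\tag{10}$$

Define $R(\mathcal N)$ and LP from this system.

**Theorem 6.** With $z$ binary, (10) is a formulation of the executions. Moreover:

(a) $\pi(R(\mathcal W))=R(\mathcal N)$ for every widening. Every rational point of $R(\mathcal N)$ is the average of an execution of a widening, and Theorem 3 holds for this formulation.

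(b) At fixed depth, the relaxation has an extended formulation of polynomial size.

(c) At unbounded depth, computing LP is #P-hard, even when each neuron is a ReLU or the maximum of two nodes.

*Proof.* By induction, executions satisfy $\Lambda_u(t)\ge tx_u$, and feasible points satisfy (5) for each piece. These two facts give the first assertion.

All the functions are polyhedral and jointly concave in $(x,t)$, and the recursion is nondecreasing in each $\Lambda_u$ that it uses. Unroll it, with one hypograph variable for each occurrence of a function and with variables for each split $(t_k)$. The size is the network size raised to the power $O(\text{depth})$. This proves (b).

**Step 1: Average.** Let $y$ be a point of a widening, with average $x$. We claim that for any $t_1,\dots,t_N\in[0,1]$ with average $\bar t$,

$$\operatorname*{avg}_i\Lambda_{u,i}(t_i)\le\Lambda_u(\bar t).$$

This is clear at inputs. Concavity and induction give

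$$\operatorname*{avg}_i\sum_jP_e(i,j)\Lambda_{u,j}(t_i)\le\operatorname*{avg}_j\Lambda_{u,j}\Big(\sum_iP_e(i,j)t_i\Big)\le\Lambda_u(\bar t).$$

So the claim passes to $B_v^k$. It passes to $M_v$ by averaging optimal splits, and then to the minimum (9). Hence averages of feasible points are feasible. Duplicated points are feasible as before.

**Step 2: Realize a rational point.** Choose $N$ so that all breakpoints and crossings in (9) lie on the grid of width $1/N$. Let $f_u$ and $\beta^k$ be the nonincreasing vectors of slopes of $\Lambda_u$ and $B_v^k$.

It suffices to find rational vectors $A^k$, with $A^k$ majorized by $\beta^k$, such that $\max_kA^k=f_v$. Indeed, $A^k$ is then the image of $\beta^k$ under a rational doubly stochastic matrix [22]. Composing this matrix with the $\sigma_e$ gives the wiring of piece $k$.

The slopes of $M_v$ are the $N$ largest entries of all the $\beta^k$, merged in decreasing order. Its $i$th slope is an entry $\beta^k(j)$ with $j\le i$, and is at least every $\beta^{k'}(i)$. So each $M_v-B_v^k$ is nondecreasing.

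It follows that (9) is attained by $M_v$ on an initial run of cells. On each later cell $i$ it is attained by some piece $k$, and there $f_v(i)=\beta^k(i)$. In this way the entries of $f_v$ are matched with distinct entries of the vectors $\beta^k$. Let $S_k$ be the set of cells matched to piece $k$.

If $S_k=[N]$, then $f_v=\beta^k$ and we take $A^k=f_v$. Otherwise put

$$A^k=f_v\ \text{ on }S_k,\qquad A^k=\min\{f_v,\theta\}\ \text{ elsewhere}.$$

Choose a rational $\theta$ so that $A^k$ has average $a_v^k(x)$, the average of $\beta^k$. This is possible because $f_v$ has average $x_v\ge a_v^k(x)$.

For $s\ge\theta$, the matching gives $\operatorname{avg}(A^k-s)_+\le\operatorname{avg}(\beta^k-s)_+$. For $s\le\theta$, (9) gives

$$\begin{aligned}\operatorname{avg}(s-A^k)_+&=\operatorname{avg}(s-f_v)_+=\max_t\big[s(1-t)-x_v+\Lambda_v(t)\big]\\&\le\max_t\big[s(1-t)-a_v^k(x)+B_v^k(t)\big]=\operatorname{avg}(s-\beta^k)_+.\end{aligned}$$

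Since the averages agree, the first inequality holds for all $s$. This is the standard criterion for majorization. Also $\max_kA^k=f_v$, because the sets $S_k$ cover $[N]$.

The proof of Theorem 3 used only averaging, duplication, this realization, and the Lipschitz estimate in its Step 5. That estimate also holds for maxima. This proves (a).

**Step 3: Count.** Given positive integers $s_1,\dots,s_n,r$, put $K=r+\sum_ls_l$. Take one input $x_0\in[0,K]$ and $\Omega=\{2^{-n}K\}$. Let $x_l$ be the maximum of the two ReLU neurons $(x_{l-1})_+$ and $(x_{l-1}-s_l)_+$. The objective is the neuron $(x_n-K+r)_+$.

For an execution of a widening and $\theta\ge0$, let $C_l(\theta)=\operatorname{avg}(y_l-\theta)_+$. Jensen's inequality gives

$$C_l(\theta)\le C_{l-1}(\theta)+C_{l-1}(\theta+s_l).$$

If the average input lies in $\Omega$, then $C_0(\theta)\le2^{-n}(K-\theta)_+$. By (a),

$$\mathrm{LP}\le2^{-n}\sum_{S\subseteq[n]}\Big(r-\sum_{l\in S}s_l\Big)_+.\tag{11}$$

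Equality holds. Index the copies by subsets $S\subseteq[n]$, and set the input to $K$ at $\emptyset$ and to $0$ elsewhere. Let copy $S$ of the second ReLU at level $l$ read copy $S\triangle\{l\}$, and use identity matrices on all other arcs. Then $y_l(S)=K-\sum_{j\in S}s_j$ for $S\subseteq[l]$, and $y_l(S)=0$ otherwise. This attains (11).

The values for $r+1$ and $r$ differ by $2^{-n}$ times the number of subsets of weight at most $r$. Computing that number is #P-hard [23]. ∎

The hardness reduction uses little about the activation function. What is special to the ReLU is that the matching bound can be computed exactly at any depth.

## 7. Conclusion

One recursion carries the inequalities of [1] through an entire ReLU network. It adds no variables and keeps fast separation. Under widening and linear side constraints, the gap that it leaves is NP-hard to reduce.

Three questions remain:

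- How much do these cuts help on trained networks, alongside bound tightening?
- What is the best efficient bound for widenings over a box, with neither side equations nor penalty neurons?
- Can (3) and (4), used as a training penalty, produce networks that are easier to optimize over?
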